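# A Direct Proof of the Regret Bound for Bayesian Optimization with Bayesian Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The BO-BOS algorithm of Dai et al. (2019) selects hyperparameters by GP-UCB and uses Bayesian optimal stopping (BOS) to abandon unpromising training runs. Its published regret analysis rests on a regret decomposition and nine lemmas. We give a self-contained proof with two short lemmas and no analysis of the stopping problem. The resulting bound is stronger: it controls the simple regret itself, and the term containing the BOS costs disappears.

## 1. Introduction

When Bayesian optimization (BO) tunes a machine learning model, much computation goes to training runs whose early epochs already look poor. Learning curve models (Swersky et al., 2014; Domhan et al., 2015) and multi-fidelity methods (Kandasamy et al., 2016; 2017) aim to reduce this waste. Dai et al. (2019) combined the *Gaussian process upper confidence bound* (GP-UCB) algorithm (Srinivas et al., 2010) with *Bayesian optimal stopping* (BOS). Their main theorem bounds the expected simple regret of the resulting BO-BOS algorithm.

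Their proof, the only one we know of, splits a modified cumulative regret into two sums. The first is bounded by a GP-UCB argument. The second requires a concentration bound for the noisy incumbent, an estimate from the Bellman equation of the stopping problem, and a conversion of stopping-error probabilities into regret. Is it necessary to analyze the stopping problem at all?

We show that it is not. The simple regret is at most the gap at *every* queried input, including those where training was cut short. Bounding these gaps and averaging them proves the theorem. The decomposition, the second sum, and all three arguments for that sum drop out. Specifically, we obtain:

- the bound of Dai et al. (2019) with the same constants, but without the expectation, one of its three terms, and one of its three failure probabilities (Theorem 1);
- their no-regret guarantee, without requiring that early stopping eventually cease (Theorem 2).

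The individual estimates are not new. The confidence bound and Lemma 2 are due to Srinivas et al. (2010). The inequalities in Lemma 1 appear, under expectation signs, in the proof of Lemma 3 of Dai et al. (2019). Our simplification is the observation that these estimates already suffice, and we prove all of them below. Summing variances over a subset of the iterations, as in Theorem 2b, is also a known device (e.g., Cai et al., 2021).

## 2. Background and Problem Formulation

### 2.1. Gaussian Process Model

We work in the setting of Dai et al. (2019). The domain $\mathcal D=\mathcal X\times\{1,\dots,N\}\subset\mathbb R^d$ is finite. An input $\mathbf z=[\mathbf x,n]$ consists of a hyperparameter setting and a number of epochs. The objective $f$ is drawn from a zero-mean Gaussian process (GP) whose kernel satisfies $k(\mathbf z,\mathbf z)\le1$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise.

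Let $\mathcal H_t$ denote the data given to the GP in iterations $1,\dots,t$. It contains the queries $\mathbf z_1,\dots,\mathbf z_t$ and their outputs, and may also contain outputs from intermediate epochs. The usual GP regression formulas give the posterior belief

$$f(\mathbf z)\mid\mathcal H_t\ \sim\ \mathcal N\big(\mu_t(\mathbf z),\sigma_t^2(\mathbf z)\big).\tag{1}$$

Equation (1) is exact when the stopping decisions use only independent randomness and data passed to the GP. If they also use outputs withheld from the GP, it is a modeling assumption, both here and in Dai et al. (2019), whose Lemma 1 rests on it.

The maximum information gain is

$$\gamma_T\triangleq\max_{\mathbf z_1,\dots,\mathbf z_T\in\mathcal D}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T),\qquad \mathbf K_T\triangleq\big(k(\mathbf z_i,\mathbf z_j)\big)_{i,j\le T}.$$

**Assumption 1.** The realized objective (a) takes values in $[0,1]$ and (b) is non-decreasing in $n$.

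**Assumption 2.** The sample paths are continuously differentiable on a box containing $\mathcal D$. For some $a\ge1$ and $b>0$,

$$\Pr\big(\sup\nolimits_{\mathbf z}|\partial f/\partial z_j|>L\big)\le a e^{-(L/b)^2}\qquad\text{for all }L>0,\ j=1,\dots,d.$$

Requiring $a\ge1$ loses nothing, since letting $L\downarrow0$ forces it unless $f$ is almost surely constant.

The *simple regret* is

$$S_T\triangleq f^*-\max_{t\le T}f(\mathbf z_t),\qquad f^*\triangleq\max_{\mathbf x\in\mathcal X}f([\mathbf x,N]).$$

By Assumption 1b, $f^*$ is the maximum of $f$ over $\mathcal D$. This is our only use of Assumption 1.

### 2.2. The BO-BOS Algorithm

Fix $\delta\in(0,1)$ and $\kappa\ge1$, and let $\beta_t\triangleq2\log\big(|\mathcal D|t^2\pi^2/(6\delta)\big)$. Iteration $t$ selects a maximizer $\mathbf x_t$, with ties broken by a fixed rule, of

$$U_t(\mathbf x)\triangleq\mu_{t-1}([\mathbf x,N])+\beta_t^{1/2}\sigma_{t-1}([\mathbf x,N]).$$

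It trains for $n_t\le N$ epochs and records the query $\mathbf z_t\triangleq[\mathbf x_t,n_t]$. Training stops before epoch $N$ only if the BOS rule recommends it and the following condition, called C2, is met:

$$\sigma_{t-1}([\mathbf x_t,N])\le\kappa\,\sigma_{t-1}(\mathbf z_t).\tag{2}$$

Since $\kappa\ge1$, (2) also holds when $n_t=N$, and hence in every iteration.

The BOS rule has nonnegative cost parameters $K_{1,t}$, $K_2$ and $c_{d_0}$, and setting $K_{1,t}=+\infty$ disables early stopping. We need no further details of the rule. Write $\tau_T\triangleq\sum_{t\le T}\mathbb 1_{n_t<N}$ for the number of early-stopped iterations.

## 3. Theoretical Analysis

Fix $\delta'\in(0,1)$ and define

$$C_1\triangleq\frac{8}{\log(1+\sigma^{-2})},\qquad\Lambda\triangleq Nb\sqrt{\log\frac{da}{\delta'}},\qquad B_T\triangleq\kappa\sqrt{\frac{C_1\beta_T\gamma_T}{T}}+\frac{\Lambda\,\tau_T}{T}.$$

Let $\mathcal G$ be the event that both of the following hold:

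$$\big|f([\mathbf x,N])-\mu_{t-1}([\mathbf x,N])\big|\le\beta_t^{1/2}\sigma_{t-1}([\mathbf x,N])\qquad\forall\mathbf x\in\mathcal X,\ t\ge1,\tag{3}$$

$$f([\mathbf x,N])-f([\mathbf x,n])\le\Lambda\qquad\forall[\mathbf x,n]\in\mathcal D.\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, and for any stopping rule satisfying (2), $\Pr(\mathcal G)\ge1-\delta-\delta'$. At every outcome in $\mathcal G$,*

$$S_T\le B_T\qquad\forall T\ge1.$$

For comparison, Theorem 1 of Dai et al. (2019) states that, for $\delta''\in(0,1)$ and with probability at least $1-\delta-\delta'-\delta''$,

$$\mathbb E[S_T]\le B_T+\frac1T\sum_{t=1}^T\eta_t\qquad\forall T\ge1,\qquad\eta_t\triangleq\frac{K_2+c_{d_0}}{K_{1,t}}.\tag{5}$$

Their $\mathbb E$ holds the run fixed and averages, under the BOS beliefs, over the final values that early stopping left unobserved (their Appendix C.1). The average is taken within their high-probability event: their Equation 11 applies the confidence and Lipschitz bounds under $\mathbb E$. Those bounds imply (3) and (4).

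Since $S_T\le B_T$ throughout $\mathcal G$ and the run determines $B_T$, every such average is at most $B_T$. As $\eta_t\ge0$, **Theorem 1 implies (5).** One could instead read $\mathbb E$ as an ordinary posterior expectation, which also gives weight to outcomes outside $\mathcal G$. Appendix A covers that variant and is not needed for the theorems.

The next result gives conditions for no regret. Part (a) contains Theorem 2 of Dai et al. (2019).

**Theorem 2.**

*(a) If $\tau_T/T\to0$, then $B_T\to0$. In particular, if $K_{1,t}=+\infty$ from some iteration onward, then $S_T$ and the expectation in (5) tend to zero on $\mathcal G$.*

*(b) Even without Assumption 2 and condition (2), with probability at least $1-\delta$,*

$$S_T\le\sqrt{\frac{C_1\beta_T\gamma_T}{T-\tau_T}}\qquad\text{whenever }\tau_T<T.$$

*This bound tends to zero if $(T-\tau_T)/\log^2T\to\infty$.*

## 4. Proof of Theorems 1 and 2

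In this section, we bound $S_T$ once for each iteration, bound the sum of the posterior variances, and take an average.

### 4.1. Upper Bound on $S_T$ from a Single Iteration

The first lemma applies to completed and early-stopped iterations alike.

**Lemma 1.** *Inequality (3) fails with probability at most $\delta$, and (4) fails with probability at most $\delta'/d$. On $\mathcal G$, for all $t\le T$,*

$$S_T\le2\kappa\beta_T^{1/2}\sigma_{t-1}(\mathbf z_t)+\Lambda\mathbb 1_{n_t<N}.$$

*Proof.* A standard normal $Z$ satisfies $\Pr(Z>c)\le\frac12e^{-c^2/2}$ for $c\ge0$. By (1) and a union bound, (3) therefore fails with probability at most $\sum_{t\ge1}|\mathcal X|e^{-\beta_t/2}=\delta/N$.

If (4) fails, the mean value theorem gives a point at which $\partial f/\partial n>\Lambda/N$. By Assumption 2, this has probability at most $\delta'/d$.

On $\mathcal G$, we have

$$\begin{aligned}
S_T\le f^*-f(\mathbf z_t)
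&\overset{\text{(i)}}{\le}U_t(\mathbf x_t)-f([\mathbf x_t,N])+\Lambda\mathbb 1_{n_t<N}\\
&\overset{\text{(ii)}}{\le}2\beta_t^{1/2}\sigma_{t-1}([\mathbf x_t,N])+\Lambda\mathbb 1_{n_t<N}\\
&\overset{\text{(iii)}}{\le}2\kappa\beta_T^{1/2}\sigma_{t-1}(\mathbf z_t)+\Lambda\mathbb 1_{n_t<N},
\end{aligned}\tag{6}$$

in which (i) uses $f^*\le\max_{\mathbf x}U_t(\mathbf x)=U_t(\mathbf x_t)$, a consequence of (3), together with (4) when $n_t<N$. Step (ii) is (3) at $\mathbf x_t$, and (iii) uses (2) and $\beta_t\le\beta_T$. □

### 4.2. Upper Bound on the Posterior Variances

The second lemma is deterministic and holds for any sequence of queries.

**Lemma 2.** $\sum_{t=1}^T\sigma_{t-1}^2(\mathbf z_t)\le C_1\gamma_T/4$.

*Proof.* Let $\mathbf k_t\triangleq(k(\mathbf z_i,\mathbf z_t))_{i<t}$, and let

$$v_t\triangleq k(\mathbf z_t,\mathbf z_t)-\mathbf k_t^\top(\mathbf K_{t-1}+\sigma^2\mathbf I)^{-1}\mathbf k_t$$

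be the GP variance at $\mathbf z_t$ computed from the inputs $\mathbf z_1,\dots,\mathbf z_{t-1}$ alone. Additional inputs can only reduce a GP variance, so $\sigma^2_{t-1}(\mathbf z_t)\le v_t\le1$. Hence

$$\log(1+\sigma^{-2})\sum_{t=1}^Tv_t\overset{\text{(i)}}{\le}\sum_{t=1}^T\log(1+\sigma^{-2}v_t)\overset{\text{(ii)}}{=}\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)\le2\gamma_T,$$

in which (i) is concavity of $v\mapsto\log(1+\sigma^{-2}v)$ on $[0,1]$. Step (ii) holds because $1+\sigma^{-2}v_t$ is the Schur complement of $\mathbf I+\sigma^{-2}\mathbf K_{t-1}$ in $\mathbf I+\sigma^{-2}\mathbf K_t$, and so equals the ratio of their determinants. □

### 4.3. Putting Things Together

#### 4.3.1. Proof of Theorem 1

Lemma 1 gives $\Pr(\mathcal G)\ge1-\delta-\delta'$. On $\mathcal G$, average its bound over $t=1,\dots,T$, then apply the Cauchy–Schwarz inequality and Lemma 2:

$$S_T\le\frac{2\kappa\beta_T^{1/2}}{T}\sum_{t=1}^T\sigma_{t-1}(\mathbf z_t)+\frac{\Lambda\tau_T}{T}\le2\kappa\beta_T^{1/2}\sqrt{\frac{C_1\gamma_T}{4T}}+\frac{\Lambda\tau_T}{T}=B_T.\qquad\square\tag{7}$$

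#### 4.3.2. Proof of Theorem 2

The matrix $\mathbf K_T$ has rank at most $|\mathcal D|$ and trace at most $T$. Thus $\gamma_T\le\frac12|\mathcal D|\log(1+\sigma^{-2}T)$, and $\beta_T\gamma_T=O(\log^2T)$ for every kernel. This proves (a), since $\tau_T$ is bounded if $K_{1,t}$ is eventually infinite.

For (b), when $n_t=N$, steps (i) and (ii) of (6) use only (3) and give $S_T\le2\beta_T^{1/2}\sigma_{t-1}(\mathbf z_t)$. Average this over the $T-\tau_T$ completed iterations, and apply Cauchy–Schwarz and Lemma 2 as in (7). □

## 5. Conclusion

With early stopping disabled and $\kappa=1$, the BO-BOS theorem reduces to the classical simple regret bound for GP-UCB. Our proof of the general case adds only two steps to the classical argument: the mean value theorem along the epoch coordinate, and condition C2. The guarantee depends on the BOS rule only through $\tau_T$, so it also holds when the stopping problem is solved approximately or the learning curve model is inaccurate.

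## A. Extension to the Unrestricted Posterior Expectation

In this section, we show that the same bound holds when $S_T$ is averaged over the entire GP posterior, including outcomes outside $\mathcal G$. The sum of positive parts below comes from Russo & Van Roy (2014), and the first-passage argument is the one behind Lévy's maximal inequality. We also use the inequality of Ville (1939): a nonnegative martingale with mean $m$ ever exceeds $\lambda>0$ with probability at most $m/\lambda$.

**Proposition 1.** *In the setting of Theorem 1, let $|\mathcal X|\ge2$ and $N\ge2$. With probability at least $1-\delta-\delta'$, $\mathbb E[S_T\mid\mathcal H_T]\le B_T$ for all $T\ge1$.*

*Proof.* The hypotheses give $d\ge2$, $|\mathcal D|\ge4$ and $\beta_t>1$. Put

$$s_t\triangleq\sigma_{t-1}([\mathbf x_t,N]),\qquad c_t\triangleq(\beta_t-1)^{1/2},\qquad h\triangleq\tfrac12\beta_1^{-1/2},$$

so that $c_1+h\le\beta_1^{1/2}$. Let $V\triangleq\sum_{t\ge1}\sum_{\mathbf x}\big(f([\mathbf x,N])-U_t(\mathbf x)\big)_+$. Since $\mathbf x_t$ maximizes $U_t$,

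$$TS_T\le\sum_{t=1}^T\big(f^*-f(\mathbf z_t)\big)\le V+\sum_{t=1}^T\big(U_t(\mathbf x_t)-f(\mathbf z_t)\big).\tag{8}$$

**The first term in (8).** Because $\mu_0=0$, the constant $s_1=\max_{\mathbf x}\sigma_0([\mathbf x,N])$ bounds every $\sigma_{t-1}([\mathbf x,N])$. Integrating the Gaussian tail bound gives $\mathbb E(Z-c)_+\le e^{-c^2/2}/(2c)$ for $c>0$. Therefore

$$\mathbb E V\le hs_1\sum_{t\ge1}|\mathcal X|e^{-\beta_t/2}\le hs_1\delta/2.$$

By Ville's inequality, with probability at least $1-\delta/2$, we have $\mathbb E[V\mid\mathcal H_T]\le hs_1$ for all $T$. (If $s_1=0$, then $V=0$ almost surely.)

**The second term in (8).** Define the $\mathcal H_t$-measurable threshold

$$\ell_t\triangleq\mu_{t-1}([\mathbf x_t,N])-c_ts_t-\Lambda\mathbb 1_{n_t<N},$$

and let $F$ be the event that $f(\mathbf z_t)<\ell_t$ for some $t$. On $F$, either (4) fails or $f([\mathbf x_t,N])<\mu_{t-1}([\mathbf x_t,N])-c_ts_t$ for some $t$. As $\mathbf x_t$ is determined by $\mathcal H_{t-1}$,

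$$\Pr(F)\le\frac{\delta'}{d}+\sum_{t\ge1}\tfrac12e^{-c_t^2/2}\le\frac{\delta'}{d}+\frac{\delta}{|\mathcal D|}\le\frac{\delta'}2+\frac\delta4.$$

Let $T'$ be the first $T$ such that $\mu_T(\mathbf z_t)<\ell_t$ for some $t\le T$. On $\{T'=T\}$, the symmetry of the Gaussian posterior (1) gives $\Pr(F\mid\mathcal H_T)\ge\frac12$. Summing over $T$ yields $\Pr(T'<\infty)\le2\Pr(F)\le\delta'+\delta/2$.

**Combining the terms.** With probability at least $1-\delta-\delta'$, the bound on $\mathbb E[V\mid\mathcal H_T]$ holds and $T'=\infty$. Taking conditional expectations in (8) then gives, for every $T$,

$$T\,\mathbb E[S_T\mid\mathcal H_T]\le hs_1+\sum_{t=1}^T(\beta_t^{1/2}+c_t)s_t+\Lambda\tau_T\le2\beta_T^{1/2}\sum_{t=1}^Ts_t+\Lambda\tau_T\le TB_T,$$

in which the middle step uses $c_1+h\le\beta_1^{1/2}$ and $c_t\le\beta_t^{1/2}$. The last step uses (2) and the second inequality of (7), which is deterministic. □
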